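\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Closed}{\mathsf{Closed}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\Comm}{\mathrm{Comm}}

\title{Decentralized Distributionally Robust Multi-Agent Learning:\\ Correlated Equilibria Require Almost Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for distributionally robust Markov games (DRMGs) often pass every agent's payoffs to a central equilibrium oracle. We study the cost of removing this oracle. With $A$ actions per agent, coarse correlated equilibria need only polylogarithmic communication in $A$, while Nash equilibria need $A^{2-o(1)}$ bits. For correlated equilibria (CE), it was open whether $\mathrm{poly}(\log A,1/\varepsilon)$ bits suffice, even in ordinary two-player games. We prove that every randomized protocol for an $\varepsilon$-CE of a two-player game uses $A^{1-o(1)}$ bits already at $\varepsilon=(\log A)^{-4}$. This matches swap-regret dynamics up to the $o(1)$ term. We also show that any protocol with polylogarithmic dependence on $A$ must pay $2^{\Omega(\varepsilon^{-1/3})}$. For DRMGs with $m$ agents, $S$ states and a fixed horizon, the cost at accuracy $(\log A)^{-4}$ is $mSA^{1\pm o(1)}$ up to logarithmic factors. The lower bound persists when the nominal game is public and cooperative and only state--action dependent uncertainty radii are private. Finally, with agent-wise linear features of polylogarithmic dimension, even a centralized learner needs $A^{1-o(1)}$ samples to find a CE.
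\end{abstract}

\section{Introduction}

Policies produced by multi-agent reinforcement learning (MARL) are often deployed under dynamics that differ from those seen in training. Distributionally robust Markov games (DRMGs) account for this by letting each agent evaluate a joint policy under the worst kernel in its own uncertainty set \cite{kardes,shi24}. The agents then seek a robust Nash equilibrium (NE), correlated equilibrium (CE), or coarse correlated equilibrium (CCE). A central goal is to reach these equilibria at a cost that scales well with the action spaces.

Ghosh, Atia and Wang \cite{ghosh} pursue this goal through general function approximation. They state one regret bound for all three notions, governed by the complexity of function classes instead of the number of actions. Their framework is centralized in two ways: an oracle receives the estimated payoffs of all agents, and the function classes are defined on joint actions. They leave the decentralized setting open.

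For two of the three notions, the cost of removing the oracle is understood. No-regret play reaches an $\varepsilon$-CCE with $\mathrm{poly}(\log A,1/\varepsilon)$ bits, where $A$ is the number of actions per agent. An approximate NE needs $A^{2-o(1)}$ bits \cite{gr}. The CE case, raised in \cite{br,survey}, is unresolved even for two agents, one step and no uncertainty. Known protocols use $\widetilde O(A/\varepsilon^2)$ bits \cite{bm} or $(\log A)^{\widetilde O(1/\varepsilon)}$ bits \cite{dagan,peng}. The latter settles constant accuracy but gives no polynomial rate of convergence. To our knowledge, all previous lower bounds are polynomial in $\log A$ and $1/\varepsilon$. This leaves the following question.

\medskip
\noindent\textbf{\textit{Can agents who know only their own objectives reach a robust correlated equilibrium at a polynomial rate, without paying for the size of their action spaces?}}
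\medskip

We show that they cannot, and we determine the exponent of the cost.

\noindent\textbf{A near-optimal communication lower bound.}
Two agents need $A^{1-O(1/\log\log A)}$ bits to find a $(\log A)^{-4}$-CE (Theorem~\ref{thm:main}). The protocol may use shared randomness, any number of rounds and unlimited computation. In DRMGs the bound is multiplied by the numbers of agents, states and steps. A standard protocol nearly matches it in the numbers of agents, states and actions (Proposition~\ref{prop:upper}). At this accuracy, the exponents of $A$ for two-agent CCE, CE and NE are therefore $0$, $1$ and $2$.

\noindent\textbf{Hardness caused by robustness alone.}
The same dependence on $A$ arises when all agents share a known reward and a known nominal kernel, and differ only in how much they trust each transition (Theorem~\ref{thm:radii}).

\noindent\textbf{Limits of function approximation.}
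Decentralized learners with limited communication suffer nearly linear CE regret for $A^{1-o(1)}$ episodes, even if each knows its own value function (Corollary~\ref{cor:regret}). With agent-wise linear features of dimension $\mathrm{polylog}\,A$, the sample complexity is $\mathrm{polylog}\,A$ for CCE and $A^{1\pm o(1)}$ for CE, even for a centralized learner (Theorem~\ref{thm:linear}).

\section{Related Work}

\textbf{Distributionally robust Markov games.}
Guarantees that scale with the joint action space are known with a generative model \cite{shi24} and under online interaction \cite{farhat}. This dependence has been removed for CCE under policy-dependent uncertainty sets \cite{shi25,gai}, and recently under standard total variation sets with a generative model \cite{wang26}. These works count samples. Our communication bounds apply even when samples are free.

\textbf{Non-robust MARL with function approximation.}
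V-learning finds CCE and CE at a cost polynomial in the individual action sets \cite{jin,song}. Agent-wise function approximation extends this approach to large state spaces \cite{cui,wang23}, and can make the dependence on $A$ logarithmic for CCE \cite{cui}. Theorem~\ref{thm:linear} rules out such a guarantee for CE.

\textbf{Communication complexity of equilibria.}
Communication lower bounds limit the convergence of all uncoupled dynamics \cite{cs,hm}. For approximate NE, Babichenko and Rubinstein \cite{br} proved a polynomial bound, and G\"o\"os and Rubinstein \cite{gr} a nearly quadratic one. The closest work to ours is that of Ganor and Karthik \cite{gk}. They reduce unique set disjointness to a game with a unique CE and obtain $\Omega(A)$ bits at accuracy $1/\mathrm{poly}(A)$. Ko and Schvartzman \cite{ks} give lower bounds at coarser accuracy that are logarithmic in $A$.

\textbf{Challenges in proving lower bounds for CE.}
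Swap regret can require exponentially many rounds in a power of $1/\varepsilon$ \cite{dagan,peng}. Those bounds use an adversary and do not apply to agents who cooperate in solving a fixed game. Recent computational hardness results concern games beyond normal form \cite{anag}. Output size is no obstacle, because approximate CE with support polynomial in $\log A$ and $1/\varepsilon$ always exist; see \cite{support} for the tight bound. The main difficulty is that a CE can spread its mass over many profiles, so that a local incentive contributes very little to any one deviation.

\section{Preliminaries and Problem Formulation}

A DRMG has $m$ agents, a state space $\mathcal S$ of size $S$, a horizon $H$, and an action set $[A]$ for each agent. Agent $i$ has rewards $r_{i,h}(s,\mathbf a)\in[0,1]$, where $\mathbf a\in[A]^m$. The nominal kernel is $P^\star$. Logarithms are in base two.

\begin{defi}[$\phi$-divergence uncertainty set]
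Let $\phi$ be convex with $\phi(1)=0$, and let $\sigma_i\ge0$. With $p=P_h^\star(\cdot\mid s,\mathbf a)$, the set $\mathcal P_{i,h}(s,\mathbf a)$ contains the distributions $q$ supported within the support of $p$ that satisfy $\sum_{s':p(s')>0}p(s')\phi(q(s')/p(s'))\le\sigma_i$.
\end{defi}

\textbf{Robust value functions.}
A Markov joint policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ on $[A]^m$ for each $(h,s)$. Its robust values are given by $V^\pi_{i,H+1}=0$ and
\[
Q^\pi_{i,h}(s,\mathbf a)=r_{i,h}(s,\mathbf a)+\inf_{q\in\mathcal P_{i,h}(s,\mathbf a)}\E_{s'\sim q}V^\pi_{i,h+1}(s'),
\qquad
V^\pi_{i,h}(s)=\E_{\mathbf a\sim\pi_h(\cdot\mid s)}Q^\pi_{i,h}(s,\mathbf a).
\]
A strategy modification of agent $i$ is a collection of maps $\psi_{h,s}:[A]\to[A]$. The policy $\psi\diamond\pi$ applies these maps to the recommendations of agent $i$.

\begin{defi}[Robust CE and CCE]
The CE gap of $\pi$ is $\max_{i,s,\psi}\{V^{\psi\diamond\pi}_{i,1}(s)-V^\pi_{i,1}(s)\}$. The CCE gap is the same maximum with each $\psi_{h,s}$ constant. An $\varepsilon$-robust CE or CCE is a policy whose corresponding gap is at most $\varepsilon$.
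\end{defi}

For $S=H=1$ these are the usual notions for normal-form games.

\section{Robust MARL with Private Objectives}

\textbf{Communication model.}
The nominal kernel is public. Each agent privately knows its rewards and uncertainty sets. The agents take turns writing bits on a common blackboard and may use public and private coins. The cost of a protocol is the largest number of bits it writes.

\begin{defi}[Communication complexity]\label{def:comm}
A protocol finds an $\varepsilon$-robust CE if, on every input and with probability at least $2/3$, there is an $\varepsilon$-robust CE $\pi$ such that each agent $i$ outputs its own marginals $\pi_{i,h}(\cdot\mid s)$. The least cost of such a protocol is $\Comm^{\mathrm{CE}}(m,S,A,H,\varepsilon)$.
\end{defi}

This weak output requirement strengthens the lower bounds. Our upper bound makes the whole policy public.

\textbf{Agent-wise linear function approximation.}
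A two-agent game with $S=H=1$ is \emph{agent-wise linear} in a known feature map $\chi:[A]\to\mathbb R^d$ if $r_i(a_i,a_{-i})=\langle\chi(a_i),\omega_i(a_{-i})\rangle$ for unknown vectors $\omega_i(a_{-i})$. Against any fixed strategy of its opponent, an agent then faces a $d$-dimensional linear problem. This is the one-step case of the models in \cite{cui,wang23}.

\section{Decentralized Robust Multi-Agent Learning}

Algorithm~\ref{alg:main} is the benchmark for our lower bound. It is a standard combination of backward induction and no-regret play. Once the later steps of the policy are public, each agent can compute its own robust backup without communicating.

\begin{algorithm}[htb]
\caption{Backward no-regret broadcast}\label{alg:main}
\begin{algorithmic}[1]
\For{$h=H,\dots,1$ and each $s\in\mathcal S$}
\State Each agent $i$ computes $Q^\pi_{i,h}(s,\cdot)$ from the public policies $\pi_{h+1},\dots,\pi_H$.
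\State Each agent starts a swap-regret learner (for CE) or exponential weights (for CCE).
\For{$t=1,\dots,n_0$}
\State Each agent $i$ independently draws $a_i^t$ from its learner and broadcasts it.
\State Each agent $i$ gives its learner the payoff vector $Q^\pi_{i,h}(s,\cdot,\mathbf a^t_{-i})/H$.
\EndFor
\State Set $\pi_h(\cdot\mid s)$ to the empirical distribution of $\mathbf a^1,\dots,\mathbf a^{n_0}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:upper}
Let $A\ge2$, $\varepsilon,\delta\in(0,1)$ and $\iota=\log(2mSH/\delta)$. For a suitable $n_0$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs an $\varepsilon$-robust CE using
\[
O\big(mSH^5\varepsilon^{-2}(A\log A+\iota)\log A\big)
\]
bits, or an $\varepsilon$-robust CCE using $O\big(mSH^5\varepsilon^{-2}(\log A+\iota)\log A\big)$ bits.
\end{prop}

The proof is in Appendix~\ref{app:upper}.

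\section{Theoretical Guarantee}

Below, $C_0$, $C_1$ and $c_1$ are positive absolute constants, and
\[
\Lambda(A):=A^{1-C_1/\log\log A}.
\]
Appendices~\ref{app:search} and~\ref{app:game} develop the two main ingredients, and Appendix~\ref{app:proofs} completes the proofs.

\begin{thm}[Communication complexity of CE]\label{thm:main}
Fix $m\ge2$, $S,H\ge1$, any divergence $\phi$ and any radii. For all integers $B\ge C_0$ and $D\ge1$, if $A\ge(4B)^D$ and $\varepsilon\le(400BD)^{-3}$, then
\[
\Comm^{\mathrm{CE}}(m,S,A,H,\varepsilon)\ \ge\ \lfloor m/2\rfloor\,SH\,(B/C_0)^D .
\]
In particular, for all sufficiently large $A$:
\begin{enumerate}
\item[(i)] if $\varepsilon\le(\log A)^{-4}$, then $\Comm^{\mathrm{CE}}\ge\lfloor m/2\rfloor SH\,\Lambda(A)$;
\item[(ii)] if $\varepsilon\le c_1$, then $\Comm^{\mathrm{CE}}\ge\lfloor m/2\rfloor SH\min\{A^{c_1},2^{c_1\varepsilon^{-1/3}}\}$.
\end{enumerate}
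\end{thm}

Take $m=2$ and $S=H=1$. Part (i) and Proposition~\ref{prop:upper} show that an $\varepsilon$-CE of an $A\times A$ game has randomized communication complexity $A^{1\pm o(1)}$ throughout the range $A^{-o(1)}\le\varepsilon\le(\log A)^{-4}$. Part (ii), with $\log A$ of order $\varepsilon^{-1/3}$, shows that any bound of the form $F(\varepsilon)\,\mathrm{polylog}\,A$ has $F(\varepsilon)\ge2^{\Omega(\varepsilon^{-1/3})}$.

The hardness in Theorem~\ref{thm:main} comes from private rewards and is present without uncertainty. The next result shows that uncertainty alone can produce it, if the radii may vary with the state and the joint action.

\begin{thm}[Private uncertainty]\label{thm:radii}
Let $\phi$ be the total variation, $\chi^2$ or KL divergence. Let $m,S\ge2$, $H=2$, and let $A$ be sufficiently large. There is a public nominal game with a common reward, in which every policy is optimal, with the following property. If each agent privately holds radii $\sigma_i(s,\mathbf a)$, then finding a $(\log A)^{-4}$-robust CE requires $\lfloor m/2\rfloor S\,\Lambda(A)$ bits.
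\end{thm}

We next consider online learning with $m=2$ and $S=H=1$. Call a learning rule \emph{$b$-decentralized} if each agent's behavior depends only on its own reward function, past joint actions, public and private coins, and messages totaling at most $b$ bits per episode. The regret $\mathrm{Reg}^{\mathrm{CE}}(K)$ is the sum, over $K$ episodes, of the CE gaps of the conditional laws of play given the past.

\begin{cor}[Decentralized regret]\label{cor:regret}
Let $A$ be sufficiently large and let $K<\Lambda(A)/(b+2\lceil\log A\rceil)$. For every $b$-decentralized rule there is a game in which $\E\,\mathrm{Reg}^{\mathrm{CE}}(K)\ge K/(\log A)^4$.
\end{cor}

Here each agent's private function class may be the singleton containing its own reward. The decoupling coefficient of \cite{ghosh} is then minimal, and the logarithm of the number of pure joint policies is $2\log A$. Hence no decentralized rule with polylogarithmic messages has CE regret $K^{1-\Omega(1)}$ times a polynomial in these complexity measures.

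\begin{thm}[Sample complexity under function approximation]\label{thm:linear}
For all sufficiently large $A$, there is a feature map of dimension $d=O(\log^{11}A)$ with the following property. Consider a centralized learner that chooses a joint action in each episode and observes both rewards exactly. If it finds a $(\log A)^{-4}$-CE of every agent-wise linear game with probability at least $2/3$, then it uses at least $\Lambda(A)$ episodes in the worst case. Conversely, $A\,\mathrm{polylog}\,A$ episodes suffice, and $\mathrm{polylog}\,A$ episodes suffice for a CCE of the same accuracy.
\end{thm}

\subsection{Novelties of the Analysis}

The proof uses a search problem on a $B$-ary tree of depth $D$. Each internal node has a secret child. To test whether a child is the secret one, the agents must in effect first solve the problem below that child.

\textit{(1) A game that follows an exponentially long search at polynomial accuracy.}
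Actions are associated with nodes. The opponent's action invites an agent either to enter the first child of a node or to leave a finished child for its next sibling. The resulting search can visit $B^D$ leaves. In the analysis, however, a strategy modification may skip an entire subtree in one move. We combine these moves with a slower move to the root. At every action pair other than the solution, the two agents together gain $\Omega((BD)^{-3})$ (Lemma~\ref{lem:certificate}). Since this inequality is pointwise, no correlation can evade it.

\textit{(2) A lower bound without polynomial loss.}
Generic query-to-communication lifting would enlarge the action set polynomially and lose the exponent of $A$. We instead measure how much the transcript reveals about each input bit. If a protocol reveals a bit associated with the solution of a subproblem, then it reveals a comparable amount for a typical child of that subproblem. This loses only a constant factor per level, while the number of nodes grows by a factor $B$ (Lemma~\ref{lem:search}).

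Several ingredients come from earlier work. Certificates built from strategy modifications go back to Hart and Schmeidler \cite{hs}. Trees with payoffs increasing in depth appear in the swap-regret lower bound of \cite{dagan}. Hiding a unique CE behind a set intersection is the approach of \cite{gk}, and the search problem has the recursive pattern of \cite{bv}. The Hellinger method is from \cite{bjks}, and inductions losing a constant per level were used for read-once formulas in \cite{jkr,ls}.

\subsection{Comparison with Prior Works}

Table~\ref{tab:comparison} collects the two-agent bounds. Relative to \cite{gk}, Theorem~\ref{thm:main} gives almost the same amount of communication while $1/\varepsilon$ drops from polynomial to polylogarithmic in $A$. Its accuracy requirement cannot be relaxed to a constant, because the protocols of \cite{dagan,peng} use $A^{o(1)}$ bits whenever $\varepsilon\ge(\log A)^{-1+\Omega(1)}$.

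\begin{table}[htb]
\centering
\caption{Randomized communication complexity in two-agent games with $A$ actions per agent.}
\label{tab:comparison}
\smallskip
\begin{tabular}{llll}
\toprule
Equilibrium & Reference & Accuracy & Bits\\
\midrule
CCE & No-regret play & any $\varepsilon$ & $O(\varepsilon^{-2}\log^2A)$\\
\midrule
CE & \cite{bm} & any $\varepsilon$ & $\widetilde O(A/\varepsilon^2)$\\
CE & \cite{dagan,peng} & any $\varepsilon$ & at most $(\log A)^{\widetilde O(1/\varepsilon)}$\\
CE & \cite{gk} & $1/\mathrm{poly}(A)$ & $\Omega(A)$\\
CE & \textbf{Theorem~\ref{thm:main}} & $(\log A)^{-4}$ & at least $A^{1-o(1)}$\\
CE & \textbf{Theorem~\ref{thm:main}} & small $\varepsilon$ & at least $\min\{A^{\Omega(1)},2^{\Omega(\varepsilon^{-1/3})}\}$\\
\midrule
NE & \cite{gr} & constant & at least $A^{2-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

At inverse-polylogarithmic accuracy, correlated equilibria require communication almost linear in the number of actions, in both robust and ordinary games. Guarantees that avoid the action space can therefore be decentralized at a polynomial rate for CCE but not for CE. Three gaps remain: the factor $A^{O(1/\log\log A)}$, the dependence on the horizon, and the complexity at accuracies between roughly $(\log A)^{-4}$ and $(\log A)^{-1}$.

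\appendix

\section{A Recursive Search Problem}\label{app:search}

\textbf{Notation.}
Take a forest of $n$ complete $B$-ary trees of depth $D$, where $B\ge3$ and $D\ge1$. Write $|v|$ for the depth of a node, and $u\preceq v$ if $u$ equals $v$ or is an ancestor of $v$. In that case we say that $v$ lies \emph{under} $u$. Write $u\prec v$ if also $u\ne v$.

A \emph{secret} $\kappa$ selects one child $\kappa(v)$ of every internal node $v$. The other children are \emph{wrong}. The \emph{exit} of a node is the leaf reached by following $\kappa$: thus $e(\ell)=\ell$ for a leaf, and $e(v)=e(\kappa(v))$ otherwise.

A \emph{cell} is a pair $c=(v,\ell)$ with $\ell$ a leaf and $v\prec\ell$. Its \emph{level} is $|v|$. Let $Z(\kappa)$ be the set of cells $(v,e(v))$. Two parties hold bit strings $x$ and $y$ indexed by cells. The pair $(x,y)$ \emph{encodes} $\kappa$ if
\[
x_cy_c=1\quad\Longleftrightarrow\quad c\in Z(\kappa).
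\]

\begin{lem}\label{lem:search}
Consider a randomized two-party protocol of cost $N$ whose transcript and public coins determine a guess for $\kappa(o)$ at each root $o$. Suppose that, on every input encoding a secret $\kappa$, each guess is correct with probability at least $0.6$. Then
\[
N\ \ge\ \frac n{15}\Big(\frac{B-1}{169}\Big)^D .
\]
\end{lem}

\begin{proof}
Extend each party's behavior arbitrarily to all bit strings, keeping the cost at most $N$. Let $R$ denote the public coins and $\Pi$ the transcript. We use the Hellinger distance $\dH$, whose properties are listed in Lemma~\ref{lem:hellinger}.

\medskip\noindent\textbf{Step 1: Input distributions and sensitivities.}
For every cell, independently draw uniform variables $\tau_c\in\{1,2\}$ and $\xi_c\in\{0,1\}$. Given an arbitrary set $Z$ of cells, put
\[
(x_c,y_c)=\begin{cases}(1,1),&c\in Z,\\(\xi_c,0),&c\notin Z,\ \tau_c=1,\\(0,\xi_c),&c\notin Z,\ \tau_c=2.\end{cases}
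\]
When $Z=Z(\kappa)$, this input always encodes $\kappa$. Let $\xi_{<k}$ collect the bits of level less than $k$, and let $P^k_Z$ be the law of $(R,\tau,\xi_{<k},\Pi)$. For a cell $c$ of level $k$, define
\[
\zeta_Z(c)=\dH\big(P^k_Z(\cdot\mid\xi_c=0),\ P^k_Z(\cdot\mid\xi_c=1)\big).
\]
By Lemma~\ref{lem:hellinger}(b), $\zeta_Z(c)^2\le I(\xi_c;\Pi\mid R,\tau,\xi_{<k})$. The bits $\xi_c$ are independent, so superadditivity within each level and the chain rule across levels give
\begin{equation}\label{eq:budget}
\sum_c\zeta_Z(c)^2\le I(\xi;\Pi\mid R,\tau)\le N .
\end{equation}

\medskip\noindent\textbf{Step 2: Add one intersection.}
For a cell $c\notin Z$ of level $k$, we claim that
\begin{equation}\label{eq:plant}
\dH\big(P^k_Z,P^k_{Z\cup\{c\}}\big)\le3\zeta_Z(c).
\end{equation}
Condition on $R$, $\xi_{<k}$ and all coordinates of $\tau$ except $\tau_c$. The two inputs outside $c$ are then independent and can be treated as private coins. Let $\Pi_{ij}$ be the conditional law of the transcript when $(x_c,y_c)=(i,j)$. Set $p=\dH(\Pi_{00},\Pi_{10})$ and $q=\dH(\Pi_{00},\Pi_{01})$. Averaging over the conditioning gives $\zeta_Z(c)^2=\E[p^2+q^2]/2$.

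Lemma~\ref{lem:hellinger}(c) gives $\dH(\Pi_{00},\Pi_{11})=\dH(\Pi_{10},\Pi_{01})\le p+q$. Under $Z$ with $\tau_c=1$, the transcript has law $(\Pi_{00}+\Pi_{10})/2$. This is within $p$ of $\Pi_{00}$, and hence within $2p+q$ of $\Pi_{11}$. For $\tau_c=2$ the corresponding bound is $p+2q$. Therefore
\[
\dH^2\big(P^k_Z,P^k_{Z\cup\{c\}}\big)\le\tfrac12\E\big[(2p+q)^2+(p+2q)^2\big]\le\tfrac92\E[p^2+q^2],
\]
which proves \eqref{eq:plant}.

\medskip\noindent\textbf{Step 3: Stability of shallower sensitivities.}
Let $c$ have level $j<k$, and let $Z,Z'$ be arbitrary. For $i\in\{0,1\}$, let $p_i$ be the distance between $P^j_Z(\cdot\mid\xi_c=i)$ and $P^j_{Z'}(\cdot\mid\xi_c=i)$. The tuple $(R,\tau,\xi_{<j},\xi_c,\Pi)$ is a function of $(R,\tau,\xi_{<k},\Pi)$. Hence $(p_0^2+p_1^2)/2\le\dH^2(P^k_Z,P^k_{Z'})$, and the triangle inequality gives
\begin{equation}\label{eq:stable}
|\zeta_Z(c)-\zeta_{Z'}(c)|\le p_0+p_1\le2\dH(P^k_Z,P^k_{Z'}).
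\end{equation}

\medskip\noindent\textbf{Step 4: Switch one secret child.}
Call a node \emph{free} if every non-root node on the path from its root to it, including itself, is wrong. Roots are free. For a non-root node $w$, define
\[
\alpha_\kappa(w)=\max_{u\prec w}\zeta_{Z(\kappa)}\big((u,e(w))\big).
\]
For $1\le k\le D$, let $\bar\alpha_k$ be the average of $\alpha_\kappa(w)$ over all pairs $(\kappa,w)$ in which $w$ is free and has depth $k$.

Fix $0\le k<D$. Draw a uniform pair consisting of a secret and a free node $v$ of depth $k$. Draw a uniform ordered pair $(w,w')$ of distinct children of $v$. Let $\kappa$ and $\kappa'$ be obtained from the secret by setting its value at $v$ to $w$ and $w'$, respectively. Then $(\kappa',v)$ is a uniform free pair at depth $k$. Each of $(\kappa,w')$ and $(\kappa',w)$ is a uniform free pair at depth $k+1$.

Since $v$ is a root or is wrong, the switch changes the exit of $v$ and of no other node. Put $Z=Z(\kappa)$ and $Z'=Z(\kappa')$. Then $Z\cup Z'$ arises from $Z$ by adding $(v,e(w'))$, and from $Z'$ by adding $(v,e(w))$. Two applications of \eqref{eq:plant} yield
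\begin{equation}\label{eq:switch}
\dH(P^k_Z,P^k_{Z'})\le3\alpha_\kappa(w')+3\alpha_{\kappa'}(w).
\end{equation}

If $k=0$, the protocol guesses $w$ with probability at least $0.6$ under $Z$ and at most $0.4$ under $Z'$. The left side of \eqref{eq:switch} is then at least $0.2/\sqrt2$. Averaging gives $\bar\alpha_1\ge1/50$.

If $k\ge1$, the cells that define $\alpha_{\kappa'}(v)$ are $(u,e(w'))$ with $u\prec v$. They have level less than $k$, and they also occur in the definition of $\alpha_\kappa(w')$. By \eqref{eq:stable} and \eqref{eq:switch},
\[
\alpha_{\kappa'}(v)\le\alpha_\kappa(w')+2\dH(P^k_Z,P^k_{Z'})\le7\alpha_\kappa(w')+6\alpha_{\kappa'}(w).
\]
Averaging gives $\bar\alpha_k\le13\bar\alpha_{k+1}$. Thus $\bar\alpha_D\ge13^{1-D}/50$.

\medskip\noindent\textbf{Step 5: Sum over leaves.}
Every secret has exactly $n(B-1)^D$ free leaves. For distinct leaves $\ell$, the quantities $\alpha_\kappa(\ell)$ involve disjoint sets of cells. Averaging \eqref{eq:budget} over $\kappa$ and applying Jensen's inequality,
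\[
N\ge n(B-1)^D\bar\alpha_D^2\ge\frac{169\,n}{2500}\Big(\frac{B-1}{169}\Big)^D\ge\frac n{15}\Big(\frac{B-1}{169}\Big)^D.\qedhere
\]
\end{proof}

\section{The Hard Game}\label{app:game}

\subsection{The base game}

Fix one tree with root $o$ and a secret $\kappa$. Order the children of each node cyclically. Let $\first(v)$ be a fixed first child of $v$, and let $w^+$ be the sibling that follows $w$. Set
\[
L=13BD,\qquad M=9DL^2,\qquad\lambda(u)=2D+|u|.
\]

A \emph{base action} is a pair $(u,\ell)$, where $\ell$ is a leaf under the node $u$. We say that it lies under $v$ if $u$ does. Write $g(u)=(u,e(u))$ and $z=g(o)$. The \emph{type} of $(u,\ell)$ is defined as follows.
\begin{itemize}
\item If $\ell\ne e(u)$, the type is $\Open(u)$. Here $u$ is internal.
\item If $\ell=e(u)$, the type is $\Closed(w)$, where $w$ is the node of least depth with $e(w)=\ell$. Here $w\preceq u$, and $w$ is either wrong or the root.
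\end{itemize}

The game is symmetric. The payoff $f(a,b)$ for playing $a=(u,\ell)$ against $b$ is given below. If $b$ has type $\Open(v)$, then
\[
f(a,b)=\begin{cases}
\lambda(u),&u\preceq v,\\
\lambda(v)+1,&u\text{ is under }\first(v),\\
-L\lambda(v),&u\text{ is under another child of }v,\\
0,&\text{otherwise.}
\end{cases}
\]
If $b$ has type $\Closed(w)$ with $w\ne o$, then
\[
f(a,b)=\begin{cases}
\lambda(u),&u\prec w,\\
(L-1)\lambda(w),&a=g(w),\\
-M,&u\text{ is under }w\text{ and }a\ne g(w),\\
L\lambda(w),&u\text{ is under }w^+,\\
0,&\text{otherwise.}
\end{cases}
\]
If $b$ has type $\Closed(o)$, then $f(z,b)=2D$ and $f(a,b)=-M$ for $a\ne z$. In all cases,
\begin{equation}\label{eq:range}
-M\le f(a,b)\le3DL\le M,\qquad f(z,b)=2D .
\end{equation}

We assign each action a deviation $\theta(a)$ and a weight $\rho(a)$. For a wrong child $w$ of $v$, let $t(w)\in\{1,\dots,B-1\}$ be the number of cyclic steps from $w$ to $\kappa(v)$. Define
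\[
(\theta(a),\rho(a))=\begin{cases}
\big(g(\first(v)),\ L\big),&a\text{ has type }\Open(v),\\
\big(g(w^+),\ L+3t(w)\big),&a\text{ has type }\Closed(w),\ w\ne o,\\
(a,\ 0),&a\text{ has type }\Closed(o).
\end{cases}
\]
These depend on the secret and are used only in the analysis. Note that $\rho(a)\le L+3B$ and $1+\rho(a)\le2L$. Put
\[
\Gamma(a,b)=\rho(a)f(\theta(a),b)-(1+\rho(a))f(a,b).
\]
By \eqref{eq:range}, $2D+\Gamma(a,b)$ is the gain from switching to $z$ plus $\rho(a)$ times the gain from switching to $\theta(a)$.

\begin{lem}[Pointwise certificate]\label{lem:certificate}
For every pair $(a,b)\ne(z,z)$, we have $\Gamma(a,b)+\Gamma(b,a)\ge-3D$.
\end{lem}

\begin{proof}
Suppose first that one action has type $\Closed(o)$. Since $z$ has this type, we may name the actions so that $b$ has type $\Closed(o)$ and $a\ne z$. Then $f(a,b)=-M$, so $\Gamma(a,b)\ge M$. Also $\Gamma(b,a)=-f(b,a)\ge-M$, and the claim follows.

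For the remaining types, define the \emph{context} of $\Open(v)$ to be $v$, and that of $\Closed(w)$ to be the parent of $w$. Let $v_a$ and $v_b$ be the contexts of $a$ and $b$. The action $a$ lies under $v_a$, and the node of $\theta(a)$ is a child of $v_a$. Moreover, $f(\cdot,b)$ vanishes on nodes incomparable with $v_b$.

\medskip\noindent\textbf{Case 1: The contexts are incomparable.}
All the payoffs involved are zero, so the sum is zero.

\medskip\noindent\textbf{Case 2: One context is a strict ancestor of the other.}
By symmetry, assume $v:=v_a\prec v_b$. Write $\lambda=\lambda(v)\le3D-1$, and let $u$ be the child of $v$ with $u\preceq v_b$.

Both $b$ and $\theta(b)$ lie under $u$. The function $f(\cdot,a)$ is constant on actions under $u$, except at $g(u)$ when $a$ has type $\Closed(u)$. In that event $g(u)$ has context $v$, so $b\ne g(u)$. Also $\theta(b)\neq g(u)$, since its node is strictly below $u$. Thus $f(\theta(b),a)=f(b,a)$ in every event, and $\Gamma(b,a)=-f(b,a)$.

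Against $b$, actions with node $v$ earn $\lambda$, actions with node $u$ earn $\lambda+1$, and actions under the other children of $v$ earn $0$. This gives the following values.
\begin{center}
\begin{tabular}{llll}
\toprule
Type of $a$ & Child $u$ & $\Gamma(a,b)$ & $\Gamma(b,a)$\\
\midrule
$\Open(v)$ & $\first(v)$ & $L-\lambda$ & $-\lambda-1$\\
$\Open(v)$ & any other & $-(1+L)\lambda$ & $L\lambda$\\
$\Closed(w)$ & $w^+$ & $\rho(a)(\lambda+1)$ & $-L(\lambda+1)$\\
$\Closed(w)$ & $w$ & at least $-6DL^2$ & $M$\\
$\Closed(w)$ & any other & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The fourth row uses $f(\theta(a),b)=0$, $1+\rho(a)\le2L$ and \eqref{eq:range}. The second row sums to $-\lambda\ge-3D$. Every other row has a nonnegative sum.

\medskip\noindent\textbf{Case 3: Both contexts equal $v$.}
Again write $\lambda=\lambda(v)$. Up to symmetry there are six possibilities.

\emph{(a) Both actions have type $\Open(v)$.} Each term equals $L-\lambda\ge0$.

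\emph{(b) The types of $a,b$ are $\Open(v)$ and $\Closed(w)$, with $w\ne\first(v)$.} We have $f(a,b)=\lambda$ and $f(\theta(a),b)\ge0$, so $\Gamma(a,b)\ge-(1+L)\lambda$. We also have $f(b,a)=-L\lambda\le f(\theta(b),a)$, so $\Gamma(b,a)\ge L\lambda$. The sum is at least $-\lambda$.

\emph{(c) The types are $\Open(v)$ and $\Closed(\first(v))$.} Here
\[
\Gamma(a,b)=L(L-1)(\lambda+1)-(1+L)\lambda,\qquad
\Gamma(b,a)=-\rho(b)L\lambda-(1+\rho(b))(\lambda+1).
\]
Using $\rho(b)\le L+3B\le2L$, the sum is at least
\[
L\,(L-3B\lambda-4\lambda-3)-2\lambda-1 .
\]
Since $\lambda\le3D-1$ and $B\ge3$, the factor in parentheses is at least $1$. The sum is therefore nonnegative.

\emph{(d) Both actions have type $\Closed(w)$.} Now $f(\theta(a),b)=L(\lambda+1)$ and $f(a,b)\le(L-1)(\lambda+1)$. Hence $\Gamma(a,b)\ge(\lambda+1)(\rho(a)-L+1)\ge0$. The same holds for $\Gamma(b,a)$.

\emph{(e) The types are $\Closed(w)$ and $\Closed(w^+)$.} Both children are wrong, so $\rho(b)=\rho(a)-3$. The children $w$, $w^+$ and $w^{++}$ are distinct, so $f(a,b)=f(\theta(b),a)=0$. The sum equals
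\[
(\lambda+1)\big[\rho(a)(L-1)-(1+\rho(b))L\big]=(\lambda+1)(2L-\rho(a))\ge0 .
\]

\emph{(f) The types are $\Closed(w)$ and $\Closed(w')$, with $w,w'$ distinct and not cyclically adjacent.} All the payoffs involved are zero.
\end{proof}

Normalize the payoff to $F=\frac12+\frac f{2M}\in[0,1]$. Let $\Theta$ be the random modification that sends $a$ to $z$ with probability $1/(3L)$, sends it to $\theta(a)$ with probability $\rho(a)/(3L)$, and otherwise leaves it unchanged. Its expected gain at $(a,b)$ is $(2D+\Gamma(a,b))/(6LM)$. Since $\Theta(z)=z$, Lemma~\ref{lem:certificate} gives
\begin{equation}\label{eq:gain}
\E\big[F(\Theta(a),b)-F(a,b)\big]+\E\big[F(\Theta(b),a)-F(b,a)\big]\ \ge\ \frac{\mathbf 1\{(a,b)\ne(z,z)\}}{54L^3}.
\end{equation}
A random modification is a mixture of deterministic ones, so its gain is at most the CE gap. Consequently, every distribution with CE gap $\eta$ in the game $F$ satisfies
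\begin{equation}\label{eq:base}
\Pr[(a,b)\ne(z,z)]\le108L^3\eta .
\end{equation}

\subsection{The game with private inputs}

The base game depends on $\kappa$, which neither party knows. We now make each payoff depend on one input only. Agent 1 holds $x$, agent 2 holds $y$, and $(x,y)$ encodes $\kappa$.

An action is a triple $(u,\ell,\beta)$, consisting of a base action and a report $\beta=(\beta_v)_{v\prec\ell}\in\{0,1\}^D$. There are $(D+1)(2B)^D\le(4B)^D$ actions. An action of agent 1 is \emph{truthful} if $\beta_v=x_{(v,\ell)}$ for all $v\prec\ell$.

Suppose that agent 1's opponent plays $(u,\ell,\beta)$. Call a node $v\preceq\ell$ \emph{confirmed} if $v=\ell$ or $\beta_vx_{(v,\ell)}=1$. The \emph{perceived type} is $\Open(u)$ if $u$ is not confirmed. Otherwise it is $\Closed(w)$, where $w$ is the confirmed node of least depth. Let $\widehat F_1\in[0,1]$ be computed from the formulas for $F$, using agent 1's base action, the perceived type, and the opponent's leaf $\ell$ in place of $e(w)$. The payoff of agent 1 is
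\[
U_1=\tfrac12\widehat F_1+\tfrac12\mathbf 1\{\text{agent 1's action is truthful}\}.
\]
Define $U_2$ in the same way from $y$. Then $U_1$ depends only on $x$, and $U_2$ only on $y$. If the opponent is truthful, a node $v$ is confirmed exactly when $e(v)=\ell$, so $\widehat F_i$ equals the base payoff $F$.

\begin{lem}\label{lem:private}
Under any distribution with CE gap $\eta$ in $(U_1,U_2)$, both base actions equal $z$ with probability at least $1-652L^3\eta$. This probability is at least $0.9$ if $\eta\le4(400BD)^{-3}$.
\end{lem}

\begin{proof}
An agent's own report does not affect $\widehat F_i$, so correcting a false report gains $1/2$. Hence some agent is untruthful with probability at most $4\eta$.

Let $p$ be the probability that both agents are truthful and the base pair is not $(z,z)$. For each agent, consider applying $\Theta$ to the base action and reporting truthfully. On truthful pairs, the sum of the two unilateral gains is half the left side of \eqref{eq:gain}. On all other pairs it is at least $-1$. Thus
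\[
2\eta\ge\frac p{108L^3}-4\eta,
\]
so $p+4\eta\le652L^3\eta$. The last claim follows from $652\cdot13^3\cdot4/400^3<0.1$.
\end{proof}

To obtain exactly $A\ge(4B)^D$ actions, add copies of an existing action. Identifying the copies cannot increase the CE gap, so \eqref{eq:base} and Lemma~\ref{lem:private} still apply.

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: Embed the search problem.}
Divide the agents into $\lfloor m/2\rfloor$ pairs, and give any remaining agent zero reward. Let $n=\lfloor m/2\rfloor SH$. Associate one tree with each pair, state and step. At that state and step, give the pair the rewards $(U_1,U_2)$ built from that tree. Let every state be absorbing. By support inclusion, each uncertainty set then contains only the nominal transition.

A modification acting only at $(h,s)$, evaluated from initial state $s$, gains exactly its one-step gain. Hence an $\varepsilon$-robust CE induces an $\varepsilon$-CE in each of the $n$ games.

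\medskip\noindent\textbf{Step 2: Recover the secrets.}
Take a protocol of cost $N$ as in Definition~\ref{def:comm}. The party holding $x$ simulates the first agent of each pair, and the party holding $y$ simulates the other agents. For each tree, the first party then samples an action $(u,\ell,\beta)$ from its output marginal and announces the child of the root that $\ell$ lies under. By Lemma~\ref{lem:private}, each announcement is correct with probability at least $\frac23\cdot0.9=0.6$. Lemma~\ref{lem:search} gives
\begin{equation}\label{eq:reduction}
N+n\lceil\log B\rceil\ \ge\ \frac n{15}\Big(\frac{B-1}{169}\Big)^D .
\end{equation}
Take $C_0=2^{18}$. For $B\ge C_0$, the right side is at least $n(B/2600)^D\ge100\,n(B/C_0)^D$. Also $\lceil\log B\rceil\le19+B/C_0\le20(B/C_0)^D$. Therefore $N\ge n(B/C_0)^D$.

\medskip\noindent\textbf{Step 3: Choose the parameters.}
For (i), take
\begin{equation}\label{eq:parameters}
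B=\Big\lfloor\frac{(\log A)^{1/3}}{400}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log A}{\log(4B)}\Big\rfloor .
\end{equation}
For large $A$ we have $B\ge C_0$, $(4B)^D\le A$ and $(400BD)^{-3}\ge(\log A)^{-4}$. Moreover,
\[
(B/C_0)^D=\frac{(4B)^D}{(4C_0)^D}\ge\frac A{4B}\,A^{-\log(4C_0)/\log(4B)}=A^{1-O(1/\log\log A)} .
\]
We fix $C_1$ large enough that $(B/C_0)^D\ge4D\,\Lambda(A)$ for all large $A$.

For (ii), take $B=2C_0$ and $D=\lfloor\min\{\log A/\log(4B),\ \varepsilon^{-1/3}/(400B)\}\rfloor$. This is at least $1$ when $A$ is large and $\varepsilon$ is small. The lower bound is $n2^D$, which has the stated form. \qed

\subsection{Proof of Theorem~\ref{thm:radii}}

Use the parameters \eqref{eq:parameters}. At step 1 all rewards are zero, and every state and joint action leads to states $1$ and $2$ with probability $1/2$ each. At step 2 every agent receives reward $\mathbf 1\{s=1\}$. Every policy has nominal value $1/2$.

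The divergence of $(q,1-q)$ from $(\frac12,\frac12)$ is $d_\phi(q)=\frac12\phi(2q)+\frac12\phi(2-2q)$. For the three stated divergences, it is strictly decreasing on $[0,\frac12]$. Associate a tree with each pair of agents and each state $s$, and give the agents of that pair the radii
\[
\sigma_i(s,\mathbf a)=d_\phi\big((1+U_i(\mathbf a))/4\big).
\]
Any unpaired agent has radius zero. The robust $Q$-value of a paired agent at step 1 is then $(1+U_i(\mathbf a))/4$. An $\varepsilon$-robust CE therefore induces a $4\varepsilon$-CE in each embedded game. Lemma~\ref{lem:private} allows this factor of $4$, so \eqref{eq:reduction} holds with $n=\lfloor m/2\rfloor S$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

Use the parameters \eqref{eq:parameters}, and suppose that the expected regret is below $K/(\log A)^4$ in every game $(U_1,U_2)$. The parties publicly choose a uniform episode $k\in[K]$ and simulate the rule through that episode, announcing all actions and messages. This costs at most $K(b+2\lceil\log A\rceil)<\Lambda(A)$ bits. The first bound of Lemma~\ref{lem:private} is linear in the gap. Averaging it shows that agent 1's base action in episode $k$ is $z$ with probability at least $0.9$. This action reveals $\kappa(o)$, contradicting Lemma~\ref{lem:search} with $n=1$. \qed

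\subsection{Proof of Theorem~\ref{thm:linear}}

Use the base game with the parameters \eqref{eq:parameters}, and let $\varepsilon=(\log A)^{-4}$.

\medskip\noindent\textbf{Step 1: A sparse factorization.}
For $a=(u,\ell)$, let $\chi_0(a)$ list the indicators $\mathbf 1\{u=v\}$ and $\mathbf 1\{v\preceq u\}$ for all nodes $v$, and $\mathbf 1\{a=a'\}$ for all base actions $a'$. It has at most $D+3$ nonzero entries. The formulas for $f$ give
\[
\frac{f(a,b)}{2M}=\langle\chi_0(a),\omega_0(b)\rangle,
\]
where $\omega_0(b)$ has at most $B+D+3$ nonzero entries, each in $[-1,1]$. The vector $\omega_0(b)$ is determined by the type and the leaf of $b$. Over all secrets, it therefore takes at most $2A$ values.

\medskip\noindent\textbf{Step 2: Reduce the dimension.}
Apply Lemma~\ref{lem:jl} to all these vectors, with tolerance $\varepsilon/(B+D+3)$. We obtain a linear map $G$ into dimension $O(\log^{11}A)$, independent of the secret, that preserves the inner products above within $\varepsilon$. Define a symmetric game by
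\[
r(a,b)=\tfrac12+\tfrac12\langle G\chi_0(a),G\omega_0(b)\rangle .
\]
It is agent-wise linear in $\chi(a)=(1,G\chi_0(a))$. Its rewards are within $\varepsilon/2$ of $\frac14+\frac12F$, so they lie in $[0,1]$. An $\varepsilon$-CE of $r$ is a $4\varepsilon$-CE of $F$. By \eqref{eq:base}, it puts mass at least $0.9$ on $(z,z)$.

\medskip\noindent\textbf{Step 3: Simulate the learner.}
Two parties whose inputs encode $\kappa$ can run a $K$-episode learner using public coins. To answer a query $(a,b)$, they exchange their bits on the cells of the two leaves. This costs $4D$ bits and determines both types, hence both rewards. A public sample from the learner's output reveals $\kappa(o)$ with probability at least $0.6$. Lemma~\ref{lem:search} gives $4DK\ge(B/C_0)^D$, so $K\ge\Lambda(A)$.

\medskip\noindent\textbf{Step 4: Upper bounds.}
Fix at most $d$ actions whose features span all the features. Querying them against a given opposing action determines the entire payoff vector. Each round of Algorithm~\ref{alg:main} can thus be implemented with $2d$ episodes. The values of $n_0$ in Appendix~\ref{app:upper} give the stated bounds. \qed

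\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Fix $(i,h,s)$ and condition on the policies at later steps. Given the past, $a_i^t$ is independent of $\mathbf a_{-i}^t$. For a fixed map $\psi:[A]\to[A]$, the realized gain minus its average over $a_i^t$ is therefore a bounded martingale difference. Combine Lemma~\ref{lem:regret}, Azuma's inequality, and a union bound over the $A^A$ maps and all $(i,h,s)$. With probability at least $1-\delta$,
\[
\E_{\mathbf a\sim\pi_h(\cdot\mid s)}\big[Q^\pi_{i,h}(s,\psi(a_i),\mathbf a_{-i})-Q^\pi_{i,h}(s,\mathbf a)\big]\le\varepsilon/H
\]
for all $i,h,s,\psi$, provided $n_0$ is a large enough constant times $H^4\varepsilon^{-2}(A\log A+\iota)$. For constant maps, $A\log A$ is replaced by $\log A$.

The robust backup is monotone and commutes with adding constants. Thus every modification under consideration satisfies
\[
\max_s\big(V^{\psi\diamond\pi}_{i,h}-V^\pi_{i,h}\big)(s)\le\varepsilon/H+\max_s\big(V^{\psi\diamond\pi}_{i,h+1}-V^\pi_{i,h+1}\big)(s).
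\]
Backward induction bounds the gap by $\varepsilon$. The protocol writes $mSHn_0\lceil\log A\rceil$ bits. \qed

\section{Technical Lemmas}

For probability measures $P,Q$, let $\dH^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

\begin{lem}[Hellinger distance; see \cite{bjks}]\label{lem:hellinger}\leavevmode
\begin{enumerate}
\item[(a)] The function $\dH$ is a metric and does not increase under taking marginals. Total variation distance is at most $\sqrt2\,\dH$. The square $\dH^2$ is jointly convex. If two joint laws have the same first marginal, their squared distance is the expected squared distance between their conditional laws.
\item[(b)] If $X$ is a uniform bit and $Y$ has conditional law $P_X$, then $I(X;Y)\ge\dH^2(P_0,P_1)$, with information measured in bits.
\item[(c)] If $\Pi_{xy}$ is the transcript law of a private-coin two-party protocol on input $(x,y)$, then $\dH(\Pi_{xy},\Pi_{x'y'})=\dH(\Pi_{x'y},\Pi_{xy'})$.
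\end{enumerate}
\end{lem}

\begin{lem}[Regret bounds \cite{bm}]\label{lem:regret}
Against any adaptive sequence of $n$ payoff vectors in $[0,1]^A$, the mixed strategies of exponential weights have external regret $O(\sqrt{n\log A})$. There is an algorithm whose mixed strategies have swap regret $O(\sqrt{nA\log A}+A\log A)$.
\end{lem}

\begin{lem}[Johnson--Lindenstrauss \cite{jl}]\label{lem:jl}
Let $\mathcal V$ be a finite set of at least two Euclidean vectors, and let $\eta\in(0,1)$. There is a linear map $G$ into dimension $O(\eta^{-2}\log|\mathcal V|)$ such that $|\langle Gp,Gq\rangle-\langle p,q\rangle|\le\eta\|p\|\|q\|$ for all $p,q\in\mathcal V$.
\end{lem}

\end{document}
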